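# Coverage Gaps as Areas: One Short Proof of the Optimal Transport Bounds for Non-exchangeable Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction can lose coverage when calibration and test data follow different distributions. Correia and Louizos (2025) bounded the change in coverage, averaged over all target levels, by a weighted CDF distance and by a 1-Wasserstein distance between the score distributions. With a second argument, they then derived bounds that need no test labels. We obtain all four inequalities from one comparison of areas. Coverage is monotone in the CDF of the test score, and the area under a coverage curve is the mean of a p-value. The label-free CDF bound is exactly the area between two curves that enclose the coverage curves of interest. The proof is self-contained and works under a weaker hypothesis than the original stochastic dominance.

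## 1 Introduction

The guarantees of conformal prediction [1] rest on exchangeability, which distribution shift destroys. It is then natural to ask how far coverage can move. Correia and Louizos [2] answer this question for the *total coverage gap*, the absolute change in coverage averaged over the miscoverage rate. Their Theorem 3.2 controls the gap through the distribution of test scores. Their Theorem 3.3, on which their reweighting method is built, replaces that unknown distribution by two auxiliary ones that bracket it.

We view the gap as the area between two curves, which cannot exceed the area of a band containing both. Our contributions follow from choosing the band well.

1. We prove both theorems of [2] at once, with the same constants and for every calibration size. The label-free theorem no longer needs an argument of its own.
2. We show that the same proof tolerates some violations of the bracketing assumption, covers the finite-sample correction of the quantile, and determines when the weighted CDF bound is an equality.

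Section 2 fixes notation and verifies the elementary facts we need. Section 3 states the results and compares the two proofs. Earlier work is discussed in Section 4, and Section 5 concludes.

## 2 Background

We recall split conformal prediction and then the Wasserstein distance. A distribution on $\mathbb R$ is identified with its cumulative distribution function (CDF) $H$, and $m(H)$ denotes its mean.

### 2.1 Conformal Prediction

Let $P$ and $Q$ be the calibration and test distributions on $\mathcal X\times\mathcal Y$, and let $s:\mathcal X\times\mathcal Y\to\mathbb R$ be a measurable score. Write $F$ and $G$ for the CDFs of the pushforwards $s_\sharp P$ and $s_\sharp Q$. Given i.i.d. calibration scores $S_1,\dots,S_n\sim F$ and $\alpha\in(0,1)$, split conformal prediction accepts the labels whose score is at most a threshold $q_\alpha$. As in [2], the threshold is the empirical $1-\alpha$ quantile. We pair it with the corresponding p-value $\pi$:

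$$
q_\alpha=\inf\Big\{t:\frac1n\sum_{i=1}^n\mathbf 1(S_i\le t)\ge 1-\alpha\Big\},
\qquad
\pi(x)=\frac1n\sum_{i=1}^n\mathbf 1(x\le S_i).
$$

We have $q_\alpha<x$ exactly when the fraction of scores strictly below $x$, which is $1-\pi(x)$, is at least $1-\alpha$. Hence, with or without ties,

$$
x\le q_\alpha\iff \pi(x)>\alpha. \tag{1}
$$

### 2.2 Optimal Transport on the Line

The distance $W_1(H,K)$ is the infimum of $\mathbb E|S-T|$ over all couplings of $S\sim H$ and $T\sim K$. For any coupling, the function $t\mapsto\mathbf 1(S\le t)-\mathbf 1(T\le t)$ has $L^1$ norm $|S-T|$ and integral $T-S$. Taking expectations gives

$$
\int_{\mathbb R}|H-K|\,dt\le W_1(H,K),
\qquad
\int_{\mathbb R}(H-K)\,dt=m(K)-m(H), \tag{2}
$$

where the second relation assumes finite means. The first is in fact an equality [3], but we do not need the converse.

## 3 Theoretical Results

This section states the bounds and explains the argument. The proofs are in Appendix A.

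For a CDF $H$, take $T\sim H$ independent of the calibration scores, and define the *coverage curve*

$$
c_H(\alpha)=\mathbb P(T\le q_\alpha).
$$

The calibration scores are drawn from $F$, whatever $H$ is.

**Definition 3.1** (Total coverage gap [2]).

$$
\Delta_{P,Q}=\int_0^1|c_F(\alpha)-c_G(\alpha)|\,d\alpha .
$$

### 3.1 Upper Bounds with and without Labels

The auxiliary distributions of [2] satisfy $s_\sharp Q^\uparrow\succcurlyeq s_\sharp Q\succcurlyeq s_\sharp Q^\downarrow$. For their CDFs, this means $G^\uparrow\le G\le G^\downarrow$.

**Theorem 3.2** (Theorems 3.2 and 3.3 of [2]). *Let $G^\uparrow\le G\le G^\downarrow$ be CDFs. Suppose that $F$ has a density $p$, so that $dF=p\,dt$, and put $M=\sup p$. Then*

$$
\Delta_{P,Q}\le\frac12\int\Big(|F-G^\uparrow|+|F-G^\downarrow|+G^\downarrow-G^\uparrow\Big)\,dF \tag{3}
$$

$$
\le\frac M2\Big(W_1(F,G^\uparrow)+W_1(F,G^\downarrow)+m(G^\uparrow)-m(G^\downarrow)\Big), \tag{4}
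$$

*and*

$$
\Delta_{P,Q}\le\int|F-G|\,dF\le M\,W_1(F,G). \tag{5}
$$

The means in (4) are taken to be finite, as they are in [2], where $W_1$ is defined on distributions with a first moment. If $M=\infty$, we use the convention $\infty\cdot0=0$.

The proof uses the two envelopes

$$
L=\min(F,G^\uparrow),\qquad U=\max(F,G^\downarrow). \tag{6}
$$

They enclose both $F$ and $G$, so their coverage curves enclose both $c_F$ and $c_G$. The area between $c_L$ and $c_U$ is $\int(U-L)\,dF$, and this is the right-hand side of (3).

### 3.2 Weaker Assumptions and Tightness

The argument uses less than the theorem assumes.

**Proposition 3.3.**

*(a) In Theorem 3.2, the condition $G^\uparrow\le G\le G^\downarrow$ can be weakened to $L\le G\le U$. Moreover, (3) and the first inequality in (5) hold without a density.*

*(b) Let the threshold be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest of $S_1,\dots,S_n,+\infty$. Then every upper bound in (3)–(5) holds with an additional factor $n/(n+1)$.*

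Part (a) bears on the misspecified auxiliary distributions discussed in [2, Appendix B]. For example, if the shift makes scores stochastically larger, so that $G\le F$, then $G^\downarrow$ need not satisfy any dominance condition.

**Proposition 3.4.** *For every $n$, the equality $\Delta_{P,Q}=\int|F-G|\,dF$ holds if and only if at least one of the sets $\{F>G\}$ and $\{F<G\}$ has probability zero under $F$.*

In particular, equality holds whenever the two score distributions are stochastically ordered. If $F$ is uniform on $[0,1]$ and $G$ is the point mass at $1$, all three terms in (5) equal $1/2$.

### 3.3 Discussion

**The original proof.** The argument in [2, Appendices A.1 and A.2] has two stages. The first proves (5). It applies Jensen's inequality, turns the integral over $\alpha$ into a sum over the values of the empirical quantile, and averages that sum. The second stage starts from (5). It inserts each auxiliary distribution through a triangle inequality, adds the two estimates, and uses dominance to remove two absolute values so that the unknown $G$ cancels. Inequality (4) is then obtained either by bounding the density in (3) or by repeating these steps for $W_1$, with a lemma on stochastically ordered distributions.

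**What is removed.** Our proof has one stage, and it reaches (3) with a single inequality, $|c_F-c_G|\le c_U-c_L$. This replaces the Jensen step, both triangle inequalities, their summation and the cancellation. It also explains the shape of (3): the three terms and the factor $1/2$ are the formulas for a maximum and a minimum, written out.

**What is shared.** Both proofs pass to $W_1$ by bounding the density by $M$. Both must also integrate over $\alpha$, and our mean p-value does the job of the sum over quantile values in [2]. For (5) alone, whose original proof is already short, the saving is therefore modest. The main gain is that the more general label-free theorem now takes essentially the same work as (5).

## 4 Related Work

The closest work is that of Correia and Louizos [2]. The total coverage gap, the inequalities of Theorem 3.2 and the idea of bracketing the test scores are all theirs. They also note that (3) reduces to $\int(G^\downarrow-G^\uparrow)\,dF$ when $F$ lies inside the bracket. The envelopes (6) widen the bracket so that this always happens. We know of no earlier proof of their theorems other than their own.

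The ingredients of our argument are classical. Describing prediction sets by p-values, as in (1), is basic to conformal prediction [1]. The expression of a mean p-value as the probability that one statistic exceeds another goes back to Dempster and Schatzoff [4]; see also Sackrowitz and Samuel-Cahn [5]. Bamber [6] identifies the same probability with the area under an ROC curve, and Bansal et al. [7] relate that area to the mean of a conformal p-value. What we add is the application of this identity to the envelopes (6).

Other transport bounds concern different quantities or need stronger assumptions. Xu et al. [8] bound the gap at a fixed level by $\sqrt{2MW_1(F,G)}$. Siahkali et al. [9] study a calibration-conditional version of the total gap under a $W_\infty$ constraint on the shift. Ramos et al. [10] fix the rank of the threshold and compare the law of the realized coverage with a beta law.

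## 5 Conclusion

The total coverage gap is an area between coverage curves, and the label-free CDF bound of [2] is the area of an enclosing band. This proves the labeled and label-free bounds together and shows which part of the dominance assumption they use.

## References

[1] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[2] A. H. C. Correia and C. Louizos. Non-exchangeable conformal prediction with optimal transport: Tackling distribution shifts with unlabeled data. *NeurIPS*, 2025. arXiv:2507.10425.

[3] S. S. Vallender. Calculation of the Wasserstein distance between probability distributions on the line. *Theory of Probability and Its Applications*, 18:784–786, 1974.

[4] A. P. Dempster and M. Schatzoff. Expected significance level as a sensitivity index for test statistics. *Journal of the American Statistical Association*, 60:420–436, 1965.

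[5] H. Sackrowitz and E. Samuel-Cahn. P values as random variables: Expected P values. *The American Statistician*, 53:326–331, 1999.

[6] D. Bamber. The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. *Journal of Mathematical Psychology*, 12:387–415, 1975.

[7] V. Bansal, T. Chen and J. G. Scott. Conformal C2ST: Turning weak classifiers into strong two-sample tests. arXiv:2507.17026, 2025.

[8] R. Xu, C. Chen, Y. Sun, P. Venkitasubramaniam and S. Xie. Wasserstein-regularized conformal prediction under general distribution shift. *ICLR*, 2025. arXiv:2501.13430.

[9] F. Siahkali, A. Verma and V. Gupta. Coverage guarantees for pseudo-calibrated conformal prediction under distribution shift. arXiv:2602.14913, 2026.

[10] T. R. Ramos, H. Graziadei and L. M. C. Cabezas. Conformal prediction via transported beta laws. arXiv:2605.19024, 2026.

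## A Proofs

### A.1 Bounds with and without Labels

**Theorem 3.2** (restated). *If $G^\uparrow\le G\le G^\downarrow$ and $F$ has a density with supremum $M$, then (3), (4) and (5) hold.*

*Proof.* For any CDF $H$, relation (1) gives

$$
\int_0^1c_H\,d\alpha=\int_0^1\mathbb P\big(\pi(T)>\alpha\big)\,d\alpha=\mathbb E\,\pi(T)=\mathbb P(T\le S_1)=\int H\,dF. \tag{7}
$$

The functions $L=\min(F,G^\uparrow)$ and $U=\max(F,G^\downarrow)$ are CDFs, and both $F$ and $G$ lie between them. Since $c_H(\alpha)=\mathbb E\,H(q_\alpha)$ is monotone in $H$, both $c_F$ and $c_G$ lie between $c_L$ and $c_U$. By (7),

$$
\Delta_{P,Q}\le\int_0^1(c_U-c_L)\,d\alpha=\int(U-L)\,dF. \tag{8}
$$

This is (3), because $2U=F+G^\downarrow+|F-G^\downarrow|$ and $2L=F+G^\uparrow-|F-G^\uparrow|$. The choice $G^\uparrow=G^\downarrow=G$ gives the first inequality in (5). Since $U-L\ge0$, we may bound $dF$ by $M\,dt$, and then (2) gives (4) and the second inequality in (5). $\square$

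### A.2 Weaker Assumptions

*Proof of Proposition 3.3.* (a) Dominance was used only to obtain $L\le G\le U$. The density was used only in the last sentence of the proof.

(b) The new threshold is the empirical $1-\alpha$ quantile of the $n+1$ values $S_1,\dots,S_n,+\infty$. Thus (1) holds with $(1+n\pi)/(n+1)$ in place of $\pi$, and (7) becomes

$$
\int_0^1c_H\,d\alpha=\frac1{n+1}+\frac n{n+1}\int H\,dF.
$$

Monotonicity in $H$ persists with the convention $H(+\infty)=1$. The constant term cancels in (8), leaving the factor $n/(n+1)$. $\square$

### A.3 The Case of Equality

*Proof of Proposition 3.4.* Take $G^\uparrow=G^\downarrow=G$, and set

$$
u(\alpha)=\mathbb E\big[(F-G)_+(q_\alpha)\big],\qquad v(\alpha)=\mathbb E\big[(G-F)_+(q_\alpha)\big].
$$

Then $c_U-c_L=u+v$ and $c_F-c_G=u-v$, so the slack in (8) is

$$
\int|F-G|\,dF-\Delta_{P,Q}=2\int_0^1\min(u,v)\,d\alpha .
$$

The threshold $q_\alpha$ is always one of the calibration scores. If $\{F>G\}$ or $\{F<G\}$ has probability zero, then $q_\alpha$ almost surely avoids that set, and $\min(u,v)=0$. Otherwise, each of the two sets contains all $n$ independent scores with positive probability. In that case $u(\alpha)>0$ and $v(\alpha)>0$ for every $\alpha$, and the slack is positive. $\square$
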